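# How Simple Can an Agnostic Weak Learner Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of agnostic boosting depend on three features of the weak learner: its advantage $\gamma$, its additive slack $\varepsilon_0$, and the dimension of its base class. We determine exactly which combinations are possible for two broad families of reference classes, with dimension measured by VC density.

First, if the reference class is invariant under monotone transformations of the features, then any base class of VC density at most $r$ can be replaced by decision trees of depth $r$, with no loss in $\gamma$ or $\varepsilon_0$. Second, for any Boolean function $g$ of halfspaces on separate blocks of $n$ features, we find the least VC density of a base class for every pair $(\gamma,\varepsilon_0)$. At a fixed ratio $\varepsilon_0/\gamma$, the optimum is $n$ times the approximate degree of $g$ at that error. The same value bounds the VC and fat-shattering dimensions from below, however small the advantage. Consequently, the small slack assumed by efficient agnostic boosters can force an exponentially larger VC dimension than classical boosting needs.

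## 1 Introduction

Boosting builds an accurate classifier from hypotheses that are individually poor. Much of its appeal rests on those hypotheses being simple, like stumps or shallow trees. This work asks how simple they can be.

In agnostic learning we have an input space $\mathcal X$, a reference class $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$, and an arbitrary distribution $\mathcal D$ over $\mathcal X\times\{\pm1\}$. The goal is a hypothesis whose correlation
$$\operatorname{corr}_{\mathcal D}(h)=\mathbb E_{(x,y)\sim\mathcal D}[y\,h(x)]$$
is close to the best in $\mathcal F$. We use the notion of weak learning of Ghai and Singh [2024] and da Cunha et al. [2025].

**Definition 1.1 (Agnostic weak learner).** Let $\gamma\in(0,1]$, $\varepsilon_0\ge0$ and $\delta_0<1$. An algorithm is a $(\gamma,\varepsilon_0)$ agnostic weak learner for $\mathcal F$ with base class $\mathcal H\subseteq[-1,1]^{\mathcal X}$ if, given $m_0$ examples from any $\mathcal D$, it returns with probability at least $1-\delta_0$ some $h\in\mathcal H$ with
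$$\operatorname{corr}_{\mathcal D}(h)\ \ge\ \gamma\sup_{f\in\mathcal F}\operatorname{corr}_{\mathcal D}(f)-\varepsilon_0.\tag{1}$$
We call $\mathcal H$ a *$(\gamma,\varepsilon_0)$-base* for $\mathcal F$ if, for every finitely supported $\mathcal D$, some $h\in\mathcal H$ satisfies (1).

The base class of a weak learner is a base. Conversely, a base of finite VC dimension gives a weak learner after an arbitrarily small increase of $\varepsilon_0$ (Appendix A).

The *relative slack* $\rho=\varepsilon_0/\gamma$ divides the known boosters into two groups. The efficient methods of Kalai and Kanade [2009], Feldman [2010] and Ghai and Singh [2024] need $\rho=O(\varepsilon)$ to guarantee excess error $\varepsilon$. In contrast, da Cunha et al. [2025] showed that every $\rho<1$ suffices if running time is ignored, with $\tilde O\big(\operatorname{VC}(\mathcal H)/((\gamma-\varepsilon_0)^2\varepsilon^2)\big)$ examples. How much weaker is their assumption?

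Their hard instance suggests that the difference could be small. There, $\mathcal F$ consists of all labelings of a finite set, and it has a base with no slack and VC dimension $\tilde O(\gamma^2\operatorname{VC}(\mathcal F))$. So the base can be simplified by lowering $\gamma$, and slack plays no role. We show that natural reference classes behave in the opposite way: the relative slack sets a floor on the dimension that no loss in $\gamma$ can remove.

To state exact results we use the *VC density*
$$\operatorname{dens}(\mathcal H)=\limsup_{m\to\infty}\frac{\ln\Pi_{\mathcal H}(m)}{\ln m},$$
where $\Pi_{\mathcal H}(m)$ is the largest number of labelings that a binary class $\mathcal H$ induces on at most $m$ points. Sauer's lemma gives $\operatorname{dens}(\mathcal H)\le\operatorname{VC}(\mathcal H)$, and either both are finite or neither is.

Our first result concerns classes that treat each feature as ordinal. Call $\mathcal F\subseteq\{\pm1\}^{\mathbb R^k}$ *monotone-invariant* if $x\mapsto f(\sigma_1(x_1),\dots,\sigma_k(x_k))$ belongs to $\mathcal F$ whenever $f\in\mathcal F$ and the $\sigma_i$ are nondecreasing, right-continuous functions with finitely many values. Examples are decision trees of bounded size and weighted votes of a bounded number of such trees. An *oblivious tree of depth $r$* is any Boolean function of at most $r$ stumps $\operatorname{sign}(x_i-t)$.

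**Theorem 1.2.** *Let $\mathcal F$ be monotone-invariant and let $r\ge0$ be an integer. If some binary class $\mathcal H$ with $\operatorname{dens}(\mathcal H)<r+1$ is a $(\gamma,\varepsilon_0)$-base for $\mathcal F$, then so is the class of oblivious trees of depth $r$.*

These trees have VC density at most $r$. They are therefore optimal among all base classes of that density, simultaneously for every monotone-invariant $\mathcal F$ and every $(\gamma,\varepsilon_0)$. No geometric or computational structure is assumed of $\mathcal H$.

Our main result treats halfspaces in place of stumps. For $g\colon\{\pm1\}^k\to\{\pm1\}$, let $g\circ\mathrm{HS}_n$ be the class of functions
$$(x^1,\dots,x^k)\mapsto g\big(f_1(x^1),\dots,f_k(x^k)\big),\qquad x^i\in\mathbb R^n,$$
where the $f_i$ are affine halfspaces. Let $\mathrm{Jun}_r$ be the set of functions $\{\pm1\}^k\to\{\pm1\}$ that depend on at most $r$ coordinates, and put
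$$e_r(g,\gamma)=\min_{v\in\operatorname{conv}(\mathrm{Jun}_r)}\|\gamma g-v\|_\infty .$$
This is the value of a finite linear program.

**Theorem 1.3.** *For all $g$, $n\ge1$, $\gamma\in(0,1]$ and $\varepsilon_0\ge0$, the following hold.*

1. *Suppose that $r\ge1$ and $\eta:=e_{r-1}(g,\gamma)-\varepsilon_0>0$. Then every $(\gamma,\varepsilon_0)$-base $\mathcal H$ for $g\circ\mathrm{HS}_n$ satisfies*
$$\operatorname{fat}_{\eta/(200k)}(\mathcal H)\ge nr .$$
*If $\mathcal H$ is binary, then $\operatorname{VC}(\mathcal H)\ge\operatorname{dens}(\mathcal H)\ge nr$.*

2. *If $e_r(g,\gamma)\le\varepsilon_0$, then $\bigcup_{\varphi\in\mathrm{Jun}_r}\varphi\circ\mathrm{HS}_n$ is a $(\gamma,\varepsilon_0)$-base for $g\circ\mathrm{HS}_n$ of VC density at most $nr$.*

*Hence the least VC density of a binary $(\gamma,\varepsilon_0)$-base is exactly $n\cdot\min\{r: e_r(g,\gamma)\le\varepsilon_0\}$.*

The optimal bases are again trees of depth $r$, now with halfspaces at the nodes. Separate blocks are not essential: if all $k$ halfspaces act on one space $\mathbb R^N$ with $N\ge k$, the same proofs give the lower bound $(N-k+1)r$ and the upper bound $Nr$.

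Optimizing over the advantage leads to a classical quantity. The *approximate degree* $\deg_\rho(g)$ is the least degree of a real polynomial within $\rho$ of $g$ at every point of $\{\pm1\}^k$.

**Corollary 1.4.** *Let $g$ be nonconstant and $\rho\in[0,1)$. Over all $\gamma>0$ and all binary $(\gamma,\rho\gamma)$-bases $\mathcal H$ for $g\circ\mathrm{HS}_n$,*
$$\min\operatorname{dens}(\mathcal H)=n\cdot\deg_\rho(g).$$
*The least VC dimension lies between this value and $O(\log(2k))$ times it.*

Classical, realizable weak learning amounts to being a base for some $\rho<1$ (Appendix A), so it is governed by the threshold degree of $g$. Known degree bounds [Minsky and Papert, 1969; Paturi, 1992; Nisan and Szegedy, 1994; Buhrman et al., 1999] now give the following optimal densities.

| Outer function $g$ | Realizable weak learner | Agnostic weak learner, $2^{-k}\le\rho\le1/3$ |
|---|---|---|
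| Conjunction | $n$ | $\Theta\big(n\sqrt{k\log(1/\rho)}\big)$ |
| Majority | $n$ | $\Theta(nk)$ |
| Parity | $nk$ | $nk$ |

For example, take majority votes of $k$ stumps. The booster of da Cunha et al. [2025] can learn this class agnostically from stumps, whose VC dimension is $O(\log k)$. Every weak learner with $\varepsilon_0\le\gamma/3$ needs VC dimension $\Omega(k)$, which is that of the reference class itself up to a logarithmic factor.

The proofs above use inputs of very high precision. Our last result shows that, for inverse-polynomial $\eta$, Boolean inputs lose only a logarithmic factor.

**Theorem 1.5.** *There is a universal constant $c>0$ such that the following holds. Let $n\ge2$, $1\le k\le cn/\ln n$, $r\ge1$ and $\eta:=e_{r-1}(g,\gamma)-\varepsilon_0\ge2^{-cn}$. Every binary $(\gamma,\varepsilon_0)$-base $\mathcal H$ for the restriction of $g\circ\mathrm{HS}_n$ to $(\{0,1\}^n)^k$ satisfies*
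$$\operatorname{VC}(\mathcal H)\ge\frac{c\,nr}{\ln(n/\eta)} .$$

### 1.1 Related Works

The closest line of work studies how much a simple base class can express. Alon et al. [2023], Larsen and Ritzert [2022] and da Cunha et al. [2026b] lead to the bound
$$\operatorname{VC}(\mathcal H)=\Omega\big((\gamma-\varepsilon_0)^2\operatorname{VC}(\mathcal F)\big),$$
and da Cunha et al. [2025] prove its counterpart for the fat-shattering dimension. Alon et al. [2023] and da Cunha et al. [2026b] also give sharper estimates for fixed dimension and for particular base classes. These bounds vanish with the advantage. They also depend on the weak learner only through $\gamma-\varepsilon_0$, so they do not distinguish agnostic from realizable weak learning. The booster of da Cunha et al. [2026a] improves the running time for general $\rho<1$, and it too takes the base class as given.

Minsky and Papert [1969] proved lower bounds for votes of predicates that read few inputs. Theorem 1.3 replaces this locality restriction by a restriction on capacity alone. Klivans and Sherstov [2010] lower-bound the dimension of a linear space that approximates a concept class. This does not bound VC dimension, since the singletons already span all functions on a finite set. Blanc et al. [2024] lift junta complexity to circuit size, using non-explicit inner functions, in their study of smooth boosting.

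Several of our tools are borrowed. Turning a dual witness into a hard distribution follows Sherstov [2011] and Shi and Zhu [2009]. Using Ramsey's theorem to impose order invariance appears, for instance, in Alon et al. [2019] and Fang et al. [2024]. Sparsifying a vote through the dual VC dimension is due to Moran and Yehudayoff [2016]. The shift argument in Appendix D is in the spirit of Hatami et al. [2020]. The main new ingredients are Lemma 3.2, which converts jumps at unpredictable locations into dimension, and the construction of Section 3.4, which makes the contributions of different halfspaces add up.

## 2 Additional Notations

We write $[m]=\{1,\dots,m\}$ and $\operatorname{sign}(0)=1$. For functions on a finite set, $\langle\psi,\varphi\rangle=\sum_z\psi(z)\varphi(z)$. For $\varphi\colon\{\pm1\}^k\to\mathbb R$, let $\operatorname{osc}_i(\varphi)$ be the largest change in $\varphi$ caused by flipping coordinate $i$. The letter $C$ denotes universal constants that may change between occurrences.

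The fat-shattering dimension $\operatorname{fat}_\alpha(\mathcal H)$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and levels $a_1,\dots,a_d$ such that every $z\in\{\pm1\}^d$ has some $h\in\mathcal H$ with $z_i(h(x_i)-a_i)\ge\alpha$ for all $i$. For binary classes and $\alpha\le1$ it equals the VC dimension.

Besides the minimax theorem and basic VC theory, we use three published results.

**Product Ramsey theorem** [Graham et al., 1990, Section 5.1]. Given $k,s,m$ and a number of colors, there is $N$ with the following property. For every coloring of the $k$-tuples $(B_1,\dots,B_k)$ of $s$-subsets of $[N]$, there are $m$-subsets $M_1,\dots,M_k$ such that all tuples with $B_i\subseteq M_i$ have the same color.

**Scale-sensitive packing** [Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8]. Let $\mathcal H\subseteq[-1,1]^{\mathcal X}$ have $\operatorname{fat}_\alpha(\mathcal H)\le d$, where $\alpha\le1$. On any $s$ points, at most $\exp(C(d+1)\ln^2(2s/\alpha))$ of its members are pairwise more than $8\alpha$ apart in the maximum norm.

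**Haussler's bound** [Haussler, 1995]. Under any distribution, a binary class of VC dimension $d$ has a subset of size at most $(C/\delta)^d$ that approximates every member up to disagreement probability $\delta\in(0,1]$.

## 3 Our argument

We first explain Theorem 1.2 and then prove the lower bound of Theorem 1.3 in three steps:

- Duality shows that a good weak hypothesis reacts to at least $r$ of the halfspaces.
- A class whose members can jump at $q$ freely chosen locations has dimension at least $q$.
- A distribution with many scales turns each of the $r$ halfspaces into $n$ such locations.

The upper bounds and the technical proofs are in the appendices.

### 3.1 Monotone-invariant classes

A target with thresholds $t$ is approximated, after scaling by $\gamma$, by an average of boundedly many weak hypotheses. Ramsey's theorem gives a subgrid on which their values at $x$ depend only on how $x$ compares with $t$. Each threshold that a hypothesis really uses then adds one to the VC density. So each uses at most $r$ thresholds and is an oblivious tree. Appendix B gives the details.

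This argument does not recover the factor $n$. The heights of a hyperplane above many points are linearly dependent, so they cannot be thinned separately. Fixing just $n$ points in advance does not help, because different weak hypotheses may serve different points. We therefore use a density argument.

### 3.2 From correlation to sensitive coordinates

Assume that $\eta=e_{r-1}(g,\gamma)-\varepsilon_0>0$, and note that $\eta\le1$. By the minimax theorem there is $\psi\colon\{\pm1\}^k\to\mathbb R$ with $\|\psi\|_1=1$ such that
$$\gamma\langle\psi,g\rangle-\varepsilon_0=\lambda+\eta,\qquad\text{where }\lambda:=\max_{\varphi\in\mathrm{Jun}_{r-1}}\langle\psi,\varphi\rangle\ge0.\tag{2}$$

**Lemma 3.1.** *Let $\eta'>0$. If $\varphi\colon\{\pm1\}^k\to[-1,1]$ satisfies $\langle\psi,\varphi\rangle\ge\lambda+\eta'$, then $\operatorname{osc}_i(\varphi)\ge\eta'/k$ for at least $r$ coordinates $i$.*

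*Proof.* Suppose not. Fix to $1$ every coordinate of oscillation below $\eta'/k$. The resulting function $\varphi'$ depends on at most $r-1$ coordinates and takes values in $[-1,1]$, so it lies in $\operatorname{conv}(\mathrm{Jun}_{r-1})$. Also $\|\varphi-\varphi'\|_\infty<\eta'$. Hence $\langle\psi,\varphi\rangle<\lambda+\eta'$, a contradiction. ∎

### 3.3 From jumps to dimension

Let $\kappa_U$ be the distribution on $[U]$ with $\kappa_U(u)$ proportional to $1/u$. The *jump* of $f\colon\mathbb Z\to\mathbb R$ at $t$ is
$$\partial f(t)=\mathbb E_{u\sim\kappa_U}[f(t+u)-f(t-u)].$$
A *random line* is a random map $\Lambda\colon\mathbb Z\to\mathcal X$ with finitely supported law.

The *gap* of $h$ on a pair $(x,x')$ is $|h(x)-h(x')|$. An *$(m,q,\alpha)$-grid* for $\mathcal H$ consists of pairs $P_{b,s}$, for $b\in[q]$ and $s\in[m]$, and hypotheses $h_\sigma\in\mathcal H$, for $\sigma\in[m]^q$. We require the gap of $h_\sigma$ on $P_{b,s}$ to be at least $25\alpha$ if $s=\sigma_b$, and at most $17\alpha$ otherwise.

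**Lemma 3.2.** *For all integers $m,q\ge1$ and $d\ge0$, all $\alpha\in(0,1/50]$ and all $\pi\in(0,1]$, there is $U$ such that the following holds for every $T\ge U$. Let $\mathcal H\subseteq[-1,1]^{\mathcal X}$ have $\operatorname{fat}_\alpha(\mathcal H)\le d$, and let $\Lambda_1,\dots,\Lambda_q$ be random lines. Suppose that for at least $\pi T^q$ vectors $\tau\in[T]^q$ there is $h_\tau\in\mathcal H$ with*
$$\big|\mathbb E\,\partial(h_\tau\circ\Lambda_b)(\tau_b)\big|\ge50\alpha\qquad\text{for all }b\in[q].$$
*Then $\mathcal H$ has an $(m,q,\alpha)$-grid.*

**Lemma 3.3.** *Let $\alpha\in(0,1/50]$. If $\mathcal H\subseteq[-1,1]^{\mathcal X}$ has an $(m,q,\alpha)$-grid for every $m$, then $\operatorname{fat}_\alpha(\mathcal H)\ge q$. If $\mathcal H$ is binary, then also $\operatorname{dens}(\mathcal H)\ge q$.*

Both lemmas are proved in Appendix C. The idea is to pair a point to the left of $t$ with a point to its right that a finite net of $\mathcal H$ cannot tell apart from it. Every hypothesis then has a small gap on almost all pairs, while $h_\tau$ has a large gap on many pairs around $\tau_b$.

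### 3.4 The hard distributions

*Proof of Theorem 1.3, part 1.* Consider points $(w,x)\in\mathbb N\times\mathbb Z^k$ and targets
$$f_p(w,x)=g\big(\operatorname{sign}(x_1-p_1(w)),\dots,\operatorname{sign}(x_k-p_k(w))\big),$$
where the $p_i$ are integer polynomials of degree less than $n$. These are members of $g\circ\mathrm{HS}_n$ composed with the map whose $i$th block is $(w,\dots,w^{n-1},x_i)$. Composing $\mathcal H$ with that map gives a base for the $f_p$ and does not increase its dimensions, so we work on this domain. For halfspaces in a common space, use the map to $(w,\dots,w^{n-1},x_1,\dots,x_k)\in\mathbb R^{n+k-1}$ instead.

Set
$$\alpha=\frac{\eta}{200k},\quad\beta=\frac{\eta}{2k},\quad L=\Big\lceil\frac{2k}{\eta}\Big\rceil,\quad W=\Big\lceil\frac{4n}{\beta}\Big\rceil,\quad A=nW^{n-1}.$$
We may assume that $d=\operatorname{fat}_\alpha(\mathcal H)$ is finite. Fix $m$. By Lemma 3.3, it suffices to find an $(m,nr,\alpha)$-grid. The integer $U$ is chosen at the end.

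**The construction.** A *digit* is a polynomial with $n$ coefficients, all in $[U]$. Its values on $[W]$ lie in $[AU]$. Put $B=AU+1$. Given digits $p_{i,l}$ for $i\in[k]$ and $l\in[L]$, define
$$p_i=\sum_{l=1}^LB^{L-l}p_{i,l},\qquad X_i(w,j,v)=\sum_{l<j}B^{L-l}p_{i,l}(w)+B^{L-j}v .$$
For $w\in[W]$, the digits after level $j$ contribute a number in $[0,B^{L-j})$ to $p_i(w)$. Thus, for $u\ge1$ and $z=\pm1$,
$$\operatorname{sign}\Big(X_i\big(w,j,\,p_{i,j}(w)+zu\big)-p_i(w)\Big)=z.\tag{3}$$

To sample from $\mathcal D_p$, independently draw levels $j\in[L]^k$ and $w\in[W]$ uniformly, offsets $u_1,\dots,u_k\sim\kappa_U$, and $z\in\{\pm1\}^k$ with probability $|\psi(z)|$. Output the point $(w,x)$ with
$$x_i=X_i\big(w,j_i,\,p_{i,j_i}(w)+z_iu_i\big)$$
and the label $\operatorname{sign}\psi(z)$.

By (3), $\operatorname{corr}_{\mathcal D_p}(f_p)=\langle\psi,g\rangle$. By (1) and (2), some $h_p\in\mathcal H$ has correlation at least $\lambda+\eta$. Let $\varphi_j(z)$ be the mean of $h_p(w,x)$ given $j$ and $z$. Then
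$$\mathbb E_j\langle\psi,\varphi_j\rangle\ge\lambda+\eta .$$

**Choosing the levels.** Let $G=\{j:\langle\psi,\varphi_j\rangle\ge\lambda+\eta/2\}$. Since $\langle\psi,\varphi_j\rangle\le1$ and $\lambda\ge0$, we have $|G|>\eta L^k/2\ge kL^{k-1}$. Let $G_i=\{j:\operatorname{osc}_i(\varphi_j)\ge\beta\}$. By Lemma 3.1, every element of $G$ lies in at least $r$ of the sets $G_i$.

Call a point of $G_i$ *$i$-last* if no other point of $G_i$ is obtained from it by increasing only coordinate $i$. There are at most $L^{k-1}$ such points for each $i$. Hence some $\ell\in G$ is not $i$-last for any $i$. We obtain a set $S$ of $r$ coordinates and, for each $i\in S$, a level $\ell'_i>\ell_i$ such that replacing $\ell_i$ by $\ell'_i$ in $\ell$ gives a point of $G_i$.

For $i\in S$, let $z^i$ be a setting of the other signs that witnesses the oscillation at this point. The corresponding difference of means is $\mathbb E_w\Delta_i(w)$, where $\Delta_i(w)\in[-2,2]$ is the difference conditioned on $w$. Its absolute value is at least $\beta$, so $|\Delta_i(w)|\ge\beta/2$ for at least a $\beta/4$ fraction of $[W]$. Thus there are distinct $w_{i,1},\dots,w_{i,n}$ with
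$$|\Delta_i(w_{i,a})|\ge\beta/2=50\alpha\qquad\text{for all }a\in[n].\tag{4}$$

**Freeing $nr$ parameters.** Call $\big(\ell,S,(\ell'_i,z^i,w_{i,1},\dots,w_{i,n})_{i\in S}\big)$ the *certificate* of the digit array. The number $R$ of possible certificates depends only on $n,k,\eta$. Fix a certificate shared by at least a $1/R$ fraction of all arrays.

Call the digits $p_{i,\ell'_i}$, $i\in S$, *free*. By averaging, the other digits can be fixed so that at least $U^{nr}/R$ choices of the free digits have this certificate. A polynomial of degree less than $n$ is determined by $n$ values. These choices therefore give distinct vectors
$$\tau=\big(p_{i,\ell'_i}(w_{i,a})\big)_{i\in S,\,a\in[n]}\in[AU]^{nr},$$
which form a set of density at least $\pi=1/(RA^{nr})$.

For $i\in S$ and $a\in[n]$, write $w=w_{i,a}$ and define the random line $\Lambda_{i,a}(v)=(w,x)$ by
$$x_i=X_i(w,\ell'_i,v),\qquad x_{i'}=X_{i'}\big(w,\ell_{i'},\,p_{i',\ell_{i'}}(w)+z^i_{i'}u_{i'}\big)\quad(i'\ne i),$$
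with independent $u_{i'}\sim\kappa_U$. *These lines do not depend on the free digits.* Indeed, $x_i$ uses only levels before $\ell'_i$, and $x_{i'}$ uses only levels up to $\ell_{i'}$, which precedes $\ell'_{i'}$ when $i'\in S$. Moreover,
$$\Delta_i(w_{i,a})=\mathbb E\,\partial(h_p\circ\Lambda_{i,a})(\tau_{i,a}).$$

Since $\pi$ does not depend on $U$, we may take $U$ from Lemma 3.2 with $q=nr$. Applying that lemma with $T=AU$ and using (4) gives the required grid. ∎

## 4 Conclusion and Future Work

We determined the exact trade-off between advantage, slack and VC density for monotone-invariant classes and for Boolean functions of halfspaces on separate blocks. Trees attain it in both cases. Tolerating large slack, as the booster of da Cunha et al. [2025] does, can therefore permit far simpler weak learners.

Our results concern the capacity of the base class and are not lower bounds on running time. They are exact for VC density, while Corollary 1.4 leaves a factor $O(\log(2k))$ for VC dimension. It also remains open whether the factor $k$ in the fat-shattering scale is needed, and what the trade-off is when the number of halfspaces greatly exceeds the dimension of a common ambient space.

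## A Bases, weak learners, and upper bounds

**Lemma A.1.** *A binary class $\mathcal H$ is a $(\gamma,\varepsilon_0)$-base for $\mathcal F$ if and only if, for every $f\in\mathcal F$ and finite $Z\subseteq\mathcal X$, some $v\in\operatorname{conv}(\mathcal H)$ satisfies $|v-\gamma f|\le\varepsilon_0$ on $Z$.*

*Proof.* Correlations under distributions on $Z\times\{\pm1\}$ are exactly the functionals $\langle\psi,\cdot\rangle$ with $\|\psi\|_1\le1$. Both classes have finitely many restrictions to $Z$. The claim follows from the minimax identity
$$\max_{\|\psi\|_1\le1}\ \min_{h\in\mathcal H}\langle\psi,\gamma f-h\rangle=\min_{v\in\operatorname{conv}(\mathcal H)}\ \max_{x\in Z}|\gamma f(x)-v(x)|.\qquad∎$$

**From a base to a learner.** Let $\mathcal H$ be a $(\gamma,\varepsilon_0)$-base of VC dimension $d$. A maximizer of the empirical correlation satisfies (1) for the empirical distribution. Apply uniform convergence to $\mathcal H$, under the usual measurability conditions, and Hoeffding's inequality to one nearly optimal $f$. This gives a $(\gamma,\varepsilon_0+\xi)$ weak learner with $m_0=O((d+\ln(2/\delta_0))/\xi^2)$, for any $\xi,\delta_0>0$.

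**Realizable weak learners.** Suppose that $\mathcal H$ achieves correlation $\theta>0$ on every realizable distribution. By the minimax theorem, for each $f$ and finite $Z$ some $v\in\operatorname{conv}(\mathcal H)$ has $fv\in[\theta,1]$ on $Z$. So $\mathcal H$ is a $\big(\frac{1+\theta}2,\frac{1-\theta}2\big)$-base. Conversely, a $(\gamma,\varepsilon_0)$-base achieves correlation $\gamma-\varepsilon_0$ on finitely supported realizable distributions.

*Proof of Theorem 1.3, part 2.* Take $v\in\operatorname{conv}(\mathrm{Jun}_r)$ with $\|v-\gamma g\|_\infty\le\varepsilon_0$, substitute the target's halfspaces into $v$, and apply Lemma A.1. Halfspaces in $\mathbb R^n$ induce at most $2\sum_{i\le n}\binom{m-1}{i}\le2m^n$ labelings on $m$ points. The growth function of the base is therefore at most $|\mathrm{Jun}_r|(2m^n)^r$. ∎

*Proof of Corollary 1.4.* Let $r=\deg_\rho(g)\ge1$. Members of $\operatorname{conv}(\mathrm{Jun}_{r-1})$ have degree less than $r$, so $e_{r-1}(g,\gamma)>\rho\gamma$ for every $\gamma>0$. The lower bound follows from Theorem 1.3.

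For the upper bound, take a multilinear polynomial $P$ of degree $r$ within $\rho$ of $g$. For small $\gamma$, the function $\gamma P$ is a convex combination of signed monomials of degree at most $r$. By Lemma A.1, signed products of at most $r$ halfspaces form a $(\gamma,\rho\gamma)$-base. For $m\ge n$, their growth function is at most $2(k+1)^r\big(2(em/n)^n\big)^r$. This gives density at most $nr$ and VC dimension $O(nr\log(2k))$. ∎

## B Optimality of trees

*Proof of Theorem 1.2.* Fix $f\in\mathcal F$ and a finite grid $Z=\prod_i\{a_{i,0}<\dots<a_{i,K}\}$ with $K\ge1$. Every finite set lies in such a grid. By Lemma A.1, it suffices to approximate $\gamma f$ on $Z$ within $\varepsilon_0$ by a convex combination of oblivious trees of depth $r$. By compactness, error $\varepsilon_0+\xi$ for every $\xi>0$ is enough.

**Bounded votes.** Let $t=(t_{i,l})$ be thresholds in $[N]$ with $t_{i,1}<\dots<t_{i,K}$ for each $i$. The *cell* of $x$ is the vector $c$ with $c_i=|\{l:t_{i,l}\le x_i\}|$. By invariance, the function $f_t(x)=f(a_{1,c_1},\dots,a_{k,c_k})$ belongs to $\mathcal F$. By Lemma A.1, some member of $\operatorname{conv}(\mathcal H)$ is within $\varepsilon_0$ of $\gamma f_t$ on $[N]^k$.

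The class $\mathcal H$ has finite VC dimension, so its dual does too [Assouad, 1983]. Sample hypotheses from the convex combination and apply uniform convergence to the dual class. This gives $h_t^1,\dots,h_t^Q\in\mathcal H$ with
$$\Big|\frac1Q\sum_{j=1}^Qh_t^j-\gamma f_t\Big|\le\varepsilon_0+\xi\quad\text{on }[N]^k,\tag{5}$$
where $Q$ depends only on $\mathcal H$ and $\xi$.

**Homogenization.** Color a tuple of sets
$$B_i=\{b_{i,0}<t_{i,1}<b_{i,1}<\dots<t_{i,K}<b_{i,K}\}\subseteq[N],\qquad i\in[k],$$
by the $Q$ functions $\varphi_j(c)=h_t^j(b_{1,c_1},\dots,b_{k,c_k})$ on $\{0,\dots,K\}^k$. The number of colors does not depend on $N$. For each $m$, the product Ramsey theorem gives homogeneous sets of size $2Km+1$, whose elements we rename $1,\dots,2Km+1$ in order. One color $(\varphi_1,\dots,\varphi_Q)$ occurs for infinitely many $m$, and we fix it.

Any even thresholds $t$ and any point $x$ with odd coordinates extend to a tuple of sets as above. Therefore $h_t^j(x)=\varphi_j(c)$, where $c$ is the cell of $x$.

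**Counting.** Fix $j$. Call $(i,l)$ *essential* if, for some setting of the other coordinates of $c$, the value of $\varphi_j$ changes when $c_i$ moves from $l-1$ to $l$. Let $q$ be the number of essential pairs.

Let each $t_{i,l}$ range over the $m$ even numbers in $(2(l-1)m,2lm]$. For all such $t$, the coordinate value $2c_im+1$ has cell index $c_i$. For each essential $(i,l)$, use these values to place the other coordinates in the witnessing setting, and let $x_i$ range over the $m$ odd numbers in $(2(l-1)m,2lm)$. The labels that $h_t^j$ gives to these $m$ points determine $t_{i,l}$.

If $q\ge1$, this shows $\Pi_{\mathcal H}(qm)\ge m^q$ for infinitely many $m$. So $q\le\operatorname{dens}(\mathcal H)<r+1$.

Crossing a nonessential threshold never changes $\varphi_j$. Hence $\varphi_j$, viewed on $Z$, is a function of at most $r$ stumps $\operatorname{sign}(x_i-a_{i,l})$. By (5), the average of these trees is within $\varepsilon_0+\xi$ of $\gamma f$ on $Z$. ∎

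## C Jumps and grids

*Proof of Lemma 3.2.* Choose $\delta>0$ such that
$$7q^2m^{q+1}\delta<(\pi\alpha^q)^{m^q}.\tag{6}$$
Let $I=\{-T+1,\dots,2T\}$. Let $\mu$ be the law of $\Lambda_b(v)$ for uniform $b\in[q]$ and $v\in I$.

**A bounded net.** Suppose that $N\ge2$ hypotheses pairwise satisfy $\mu(|h-h'|>8\alpha)>\delta$. With positive probability, $s=\lceil2\ln N/\delta\rceil$ samples from $\mu$ separate all pairs by more than $8\alpha$. Scale-sensitive packing gives $N\le\exp(C(d+1)\ln^2(2s/\alpha))$, which bounds $N$ in terms of $d,\alpha,\delta$.

Take a maximal such family $h'_1,\dots,h'_N$. Every $h\in\mathcal H$ is within $8\alpha$ of one of them outside a set of $\mu$-measure at most $\delta$. Give $x$ the color $(\lfloor h'_j(x)/\alpha\rfloor)_{j\le N}$. The number of colors is at most some $K=K(d,\alpha,\delta)$. Choose $U\ge2$ with $8K/\ln U\le\delta$.

**Coupling the two sides.** For $\xi\in(0,\boldsymbol\pi]$, where $\boldsymbol\pi=3.14\ldots$, we have $|\sum_{u\le U}\sin(u\xi)/u|\le4.2$. Indeed, the terms with $u\le1/\xi$ contribute at most $1$, and summation by parts bounds the rest by $\xi/\sin(\xi/2)\le3.2$. The Fourier multiplier of $\partial$ thus has absolute value at most $9/\ln U$, and Parseval's identity gives
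$$\|\partial f\|_2\le\frac{9}{\ln U}\|f\|_2\qquad\text{for }f\in\ell_2(\mathbb Z).\tag{7}$$

Fix a realization $\Lambda$ of a line. For each color, let $f$ be the indicator of the $v\in I$ for which $\Lambda(v)$ has that color. For $t\in[T]$, the total variation distance between the colors of $\Lambda(t+u)$ and $\Lambda(t-u)$ is $\frac12\sum_f|\partial f(t)|$. By (7) and Cauchy–Schwarz, its average over $t$ is at most
$$\frac K2\cdot\frac{9\sqrt3}{\ln U}\le\delta .$$

A *probe* for index $b$ is drawn as follows. Draw $\Lambda_b$ and an independent uniform $t\in[T]$. Draw $u,u'$, each with law $\kappa_U$, coupled to maximize the probability that $\Lambda_b(t+u)$ and $\Lambda_b(t-u')$ have the same color. The probe consists of $t$ and this pair of points.

The two colors differ with probability at most $\delta$, and the law of each point is at most $3q\mu$. A hypothesis that is within $8\alpha$ of a net element at two points of the same color has gap at most $17\alpha$ on them. Hence, for every fixed $h\in\mathcal H$,
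$$\mathbb P[h\text{ has gap greater than }17\alpha\text{ on the probe}]\le\delta+6q\delta\le7q\delta.\tag{8}$$

**Finding the grid.** Draw one probe for each $b$, independently, and let $\tau$ be the vector of their positions. Call the tuple *good* if $h_\tau$ exists and has gap at least $25\alpha$ on all $q$ probes. Given a $\tau$ for which $h_\tau$ exists, the gaps are independent, are at most $2$, and have mean at least $50\alpha$. So each is at least $25\alpha$ with probability at least $\alpha$, and the tuple is good with probability at least $\pi\alpha^q$.

Now draw $m$ independent probes $P_{b,1},\dots,P_{b,m}$ for each $b$. Apply Jensen's inequality once for each $b$, as in the box theorem of Erdős [1964]. It shows that all $m^q$ tuples $(P_{b,\sigma_b})_b$ are good with probability at least $(\pi\alpha^q)^{m^q}$.

Let $h_\sigma$ be the hypothesis of tuple $\sigma$, when it exists. It is independent of $P_{b,s}$ for $s\ne\sigma_b$. By (8), the probability that some $h_\sigma$ has gap above $17\alpha$ on some such probe is at most $7q^2m^{q+1}\delta$. By (6), there is an outcome in which all tuples are good and this does not happen. That outcome is a grid. ∎

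*Proof of Lemma 3.3.* If $\mathcal H$ is binary, the $m^q$ hypotheses of a grid give distinct labelings of its at most $2qm$ points. So $\operatorname{dens}(\mathcal H)\ge q$.

In general, take $m$ large. Color each tuple of two-element sets $(\{s_b<\sigma_b\})_{b\in[q]}$ by the values $\lfloor h_\sigma(x)/\alpha\rfloor$ at the points of $P_{b,s_b}$ and $P_{b,\sigma_b}$, for all $b$. The product Ramsey theorem gives homogeneous sets of size three. Rename the elements of each as $0<1<2$.

Consider $\sigma\in\{1,2\}^q$ and a point $x$ of $P_{b,1}$. By homogeneity, $h_\sigma(x)$ lies in an interval of length $\alpha$ that depends on $\sigma$ only through $\sigma_b$. To see this, take $s_b=\sigma_b-1$ and all other entries of $s$ equal to $0$.

The gap on $P_{b,1}$ is at least $25\alpha$ when $\sigma_b=1$, and at most $17\alpha$ when $\sigma_b=2$. Take one hypothesis of each kind. They differ by at least $4\alpha$ at one of the two points, which we call $x_b$. The two intervals for $x_b$ are therefore at least $2\alpha$ apart. Thus $x_1,\dots,x_q$ are $\alpha$-shattered. ∎

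## D The Boolean cube

Many levels of digits do not fit in $n$ bits. Instead, we reveal a few linear measurements of each halfspace and show that it remains unpredictable. Taking $c$ small makes $n$ as large as needed.

Let $\nu$ be the largest multiple of $4$ with $3\nu\le n$. In this appendix, set
$$W=2^\nu,\quad U=2^{\nu/2},\quad M=\nu/4,\quad\Xi=\{0,1\}^\nu\times\{-W+1,\dots,(\nu+1)W\}.$$
For small $c$ we have $k\le\nu/4$, $(\nu+1)^k\le2^\nu$ and $(k+2)!\le2^{\nu/8}$. Also $|\Xi|\le2^{3\nu}$. Writing the shifted second coordinate in binary embeds $\Xi$ in $\{0,1\}^n$ so that $(w,x)\mapsto\operatorname{sign}(x-p\cdot w)$ is a halfspace for every $p\in[W]^\nu$.

Let $\mu$ be uniform on $\Xi$. Let $\mathcal P_p^\pm$ be the law of $(w,p\cdot w\pm u)$ for uniform $w\in\{0,1\}^\nu$ and $u\in[U]$, and put
$$\Delta_p(\varphi)=\mathbb E_{\mathcal P_p^+}\varphi-\mathbb E_{\mathcal P_p^-}\varphi .$$
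A *view* $V$ of a uniform $p\in[W]^\nu$ consists of independent uniform $w^1,\dots,w^k\in\{0,1\}^\nu$ and the values $p\cdot w^1,\dots,p\cdot w^k$.

**Lemma D.1.** *With probability at least $1-C2^{-\nu/16}$ the view is* typical, *meaning that:*

1. *$\mathbb E[\Delta_p(\varphi)^2\mid V]\le2^{-\nu/16}$ for every $\varphi\colon\Xi\to[-1,1]$;*
2. *$\mathbb E[\mathcal P_p^\pm(A)^M\mid V]\le\big(C\nu\,\mu(A)^{1/6}\big)^M$ for every $A\subseteq\Xi$.*

*Proof.* We use two elementary facts. A subspace of dimension $s$ contains at most $2^s$ points of $\{0,1\}^\nu$. A uniform $p$ satisfies $s$ linearly independent equations with probability at most $W^{-s}$.

**Part 1.** Extend $\varphi$ by zero. Put $\Phi_w(t)=\mathbb E_u\varphi(w,t+u)$ and $\zeta_w(t)=\Phi_w(t)-\Phi_w(t-U-1)$. The function $\Phi_w$ is bounded by $1$ and is $(2/U)$-Lipschitz, and
$$\Delta_p(\varphi)^2=\mathbb E_{w,w'}\big[\zeta_w(p\cdot w)\,\zeta_{w'}(p\cdot w')\big].$$

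Except with probability $2^{k+1-\nu}$, the vector $w$ lies outside the span of $w',w^1,\dots,w^k$. In that case Cramer's rule gives an integer vector $v$ orthogonal to this span, with $\|v\|_1\le(k+2)!$ and $s:=v\cdot w\in[1,(k+2)!]$.

Partition $[W]^\nu$ into progressions of step $v$ and length $K=2^{3\nu/4}$, plus a remainder. The remainder has measure at most $K\|v\|_1/W\le2^{-\nu/8}$. Both the view and $p\cdot w'$ are constant on each progression.

In the definition of $\zeta_w$, rounding $U+1$ down to a multiple of $s$ changes the value by at most $2s/U$. After this rounding, the sum along a progression telescopes. So the average of $\zeta_w(p\cdot w)$ on a progression has absolute value at most $4U/K+2s/U\le6\cdot2^{-\nu/4}$. Hence
$$\big|\mathbb E[\zeta_w(p\cdot w)\zeta_{w'}(p\cdot w')\mid V]\big|\le12\cdot2^{-\nu/4}+4\,\mathbb P[p\in\text{remainder}\mid V].$$
The right side does not involve $\varphi$. Averaging gives $\mathbb E_V\sup_\varphi\mathbb E[\Delta_p(\varphi)^2\mid V]\le C2^{-\nu/8}$, and Markov's inequality proves part 1.

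**Part 2.** The vectors $w^1,\dots,w^k$ are linearly independent except with probability $2^{k-\nu}$. Given them, there are at most $2^\nu W^k$ possible lists of values. So, except with probability $2^{-\nu}$, the observed list has probability at least $4^{-\nu}W^{-k}$. Given such a view, any $s$ further equations, jointly independent with those of the view, hold with probability at most $4^\nu W^{-s}$.

Expand the $M$th power using independent $(w_a,u_a)$, $a\in[M]$. Keep only the indices $a$ for which $w_a$ lies outside the span of $w^1,\dots,w^k,w_1,\dots,w_{a-1}$. The probability over $p$ that all kept points lie in $A$ is at most $4^\nu\prod_{a\text{ kept}}|A_{w_a}|/W$, where $A_w=\{x:(w,x)\in A\}$. Averaging successively over $w_M,\dots,w_1$ gives
$$\mathbb E[\mathcal P_p^\pm(A)^M\mid V]\le4^\nu\big((\nu+2)\mu(A)+2^{k+M-\nu}\big)^M .$$
For nonempty $A$ we have $2^{k+M-\nu}\le2^{-\nu/2}\le\mu(A)^{1/6}$. Since $4^\nu=256^M$, part 2 follows. ∎

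*Proof of Theorem 1.5.* Suppose that $d=\operatorname{VC}(\mathcal H)<cnr/\ln(n/\eta)$, and put $\beta=\eta/k$. We give contradictory bounds on the probability of one event.

**The event and its lower bound.** Draw independent uniform $p_1,\dots,p_k$. Define $\mathcal D_p$ by drawing $z$ with probability $|\psi(z)|$, drawing block $i$ from $\mathcal P_{p_i}^{z_i}$ independently, and using the label $\operatorname{sign}\psi(z)$. By (1) and (2), some $h_p\in\mathcal H$ has correlation at least $\lambda+\eta$. Apply Lemma 3.1 to the mean of $h_p$ given $z$. This gives a set $S$ of $r$ coordinates with oscillation at least $\beta$, witnessed by signs $z^i$.

Draw a view of each $p_j$, with vectors $w_j^1,\dots,w_j^k$, and independent uniform offsets $u_j^i\in[U]$. For $i\in S$, let $\Lambda_i\colon\Xi\to\Xi^k$ place its argument in block $i$, and place
$$\big(w_j^i,\ p_j\cdot w_j^i+z_j^iu_j^i\big)$$
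in each block $j\ne i$. Given $p$, the variables $\Delta_{p_i}(h_p\circ\Lambda_i)$, $i\in S$, are independent. They lie in $[-2,2]$ and their means have absolute value at least $\beta$. So all have absolute value at least $\beta/2$ with probability at least $(\beta/4)^r$.

There are at most $4^{kr}$ choices of $S$ and $(z^i)$. For one fixed choice, the event
$$\mathcal E=\big\{\exists h\in\mathcal H\ \forall i\in S:\ |\Delta_{p_i}(h\circ\Lambda_i)|\ge\beta/2\big\}$$
therefore satisfies
$$\mathbb P[\mathcal E]\ge(\beta\,4^{-k-1})^r\ge2^{-6cnr}.\tag{9}$$

**Chaining.** Condition on the views and offsets. The maps $\Lambda_i$ are now fixed, and the $p_i$ remain independent. Put
$$L=\lceil\log_2(3\nu)\rceil,\qquad\tau_l=(\beta/\nu^3)^{12\cdot2^l}\quad(0\le l\le L).$$
Apply Haussler's bound at radius $\tau_l/r$ to the uniform mixture of the images of $\mu$ under the $\Lambda_i$. It gives a net of size at most $(Cr/\tau_l)^d\le\tau_l^{-2d}$. Each $h$ has an approximation $h^l$ in this net such that $h^l\circ\Lambda_i$ and $h\circ\Lambda_i$ disagree on $\mu$-measure at most $\tau_l$, for every $i\in S$. Since $\tau_L<2^{-3\nu}$, they agree everywhere when $l=L$.

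If $|\Delta_{p_i}(h\circ\Lambda_i)|\ge\beta/2$, telescoping gives one of two possibilities:

- (a) $|\Delta_{p_i}(h^0\circ\Lambda_i)|\ge\beta/4$.
- (b) For some $l<L$, the set $A$ on which $h^l\circ\Lambda_i$ and $h^{l+1}\circ\Lambda_i$ disagree has $\max_\pm\mathcal P_{p_i}^\pm(A)\ge\beta/(16L)$. Here $\mu(A)\le2\tau_l$.

Suppose that view $i$ is typical, and fix the net elements. By Lemma D.1 and Markov's inequality, (a) has conditional probability at most $16\cdot2^{-\nu/16}/\beta^2\le2^{-\nu/32}$. Likewise, (b) at level $l$ has conditional probability at most
$$\big(C\nu L\,\tau_l^{1/6}/\beta\big)^M\le\tau_l^{M/12}.$$

On $\mathcal E$, one of three things happens. At least $r/3$ indices of $S$ have atypical views, or at least $r/3$ typical indices satisfy (a), or at least $r/(3L)$ typical indices satisfy (b) at one common level. Use independence across indices, and take a union bound over subsets of $S$ and over net elements:
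$$\mathbb P[\mathcal E]\le2^r\Big[(C2^{-\nu/16})^{r/3}+\tau_0^{-2d}\,2^{-\nu r/96}+\sum_{l<L}\tau_l^{\,Mr/(36L)-6d}\Big].$$

We have $\ln(1/\tau_0)\le48\ln(n/\eta)$, so $\tau_0^{-2d}\le e^{96cnr}$. For small $c$ we also have $6d\le Mr/(72L)$. Finally, $\tau_l\le\nu^{-36}\le2^{-18L}$, so each term of the last sum is at most $2^{-Mr/4}$. It follows that $\mathbb P[\mathcal E]\le2^{-\nu r/200}$ for small enough $c$. Since $n\le4\nu$, this contradicts (9). ∎
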